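# Logit Frictions in the Two-Player Competition for Risk Game with Independent Failures: One Nash Equilibrium, but Not Always One Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Competition for Risk game of Abraham (2023), firms choose their probability of failure and customers favor the riskier survivor. The policy conclusions of that model come from a version with logit market frictions, which was studied only numerically. We analyze this version for two identical firms with independent failures.

We prove that the Nash equilibrium is unique for every penalty and every positive friction. The game is in general neither concave nor strategically zero-sum, and the proof excludes asymmetric equilibria by means of the Schwarz–Pick lemma.

We then find an explicit critical friction. At or above it, the Nash equilibrium is pure and is the only correlated equilibrium. Just below it, a correlated equilibrium gives both firms less risk and a higher payoff. Correlated equilibria other than the Nash equilibrium also exist whenever the latter uses an even number of risk levels, which happens on intervals of frictions arbitrarily close to zero.

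Finally, we show that for small penalties more friction can increase risk, and that any positive Gaussian correlation between failures creates multiple Nash equilibria at some frictions.

## 1. Introduction

Banks and insurers can attract customers by offering terms that make their own failure more likely. A regulator who wants to influence this race needs a model with a definite prediction. The regulator also needs to know whether the prediction survives when firms can coordinate through private signals.

Abraham (2023) proposed the Competition for Risk (CfR) game as such a model, and solved it when customers always choose the riskier surviving firm. To discuss transparency rules and switching costs, he then introduced a friction $\tau$ that makes the customers' choice noisy. He studied that game on finite grids, with linear programming and regret matching.

This approach raises three questions. Does the game with frictions have only one Nash equilibrium? Regret matching is guaranteed only to approach sets of correlated or coarse correlated equilibria, so is the correlated equilibrium unique as well? If it is not, can firms gain from correlation? The experiments suggested that either the correlated equilibrium is unique or the most profitable one is a Nash equilibrium.

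We answer these questions for two firms with the same penalty $P\ge0$ and independent failures.

Our first result is that the Nash equilibrium is unique for all $P\ge 0$ and $\tau>0$ (Theorem 2.3). Its support is finite, but grows without bound as $\tau\to0$, and we have no formula for it. The proof does not need one. It encodes the difference between the two strategies in a rational function, which the equilibrium conditions force to be bounded on a half-plane.

We next locate the point where correlation starts to matter. There is an explicit $\tau^*(P)$ such that the correlated equilibrium is unique for all $\tau\ge\tau^*(P)$ (Theorem 4.1). On an interval immediately below $\tau^*(P)$, a correlated equilibrium pays both firms strictly more than the Nash equilibrium (Theorem 4.2). The alternative suggested by the experiments therefore fails for every penalty.

Uniqueness of the correlated equilibrium keeps failing as frictions vanish, for a reason of parity. It fails whenever the Nash equilibrium has an even number of atoms, and every number of atoms occurs on some interval of frictions (Theorem 4.3). We do not settle the case of an odd number of atoms greater than one.

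We end with the consequences for policy. Penalties never raise average risk, and any friction gives less risk than no friction. But for $P\le1/4$, risk increases with friction just below $\tau^*(P)$. We also show that independence cannot be dropped from the uniqueness theorem.

## 2. Competition for risk with market frictions

### 2.1. Description

Two players choose failure probabilities $x,y\in[0,1]$ and fail independently. A player who fails pays $P\ge0$. A sole survivor earns $1$. If both survive, Player 1 earns the share $\sigma((x-y)/\tau)$ of this reward and Player 2 earns the rest. Here $\sigma(t)=1/(1+e^{-t})$ and $\tau>0$. The utility of Player 1 is

$$u(x,y)=y(1-x)-Px+(1-x)(1-y)\,\sigma\!\left(\frac{x-y}{\tau}\right),$$

and that of Player 2 is $u(y,x)$.

Throughout, we write

$$K=1+P,\qquad p=1-x,\qquad q=1-y,\qquad X=e^{x/\tau},\qquad Y=e^{y/\tau}.$$

It is convenient to add a constant to the utility:

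$$U(x,y):=u(x,y)+P=p\left(K-q\,\frac{Y}{X+Y}\right). \tag{1}$$

Then $U(0,y)>0=U(1,y)$, so $x=1$ is never a best response. Moreover,

$$U(x,y)+U(y,x)=K(p+q)-pq. \tag{2}$$

We extend $U$ bilinearly to signed measures. We write $\nu(f)$ for $\int f\,d\nu$, $\delta_x$ for a point mass, and $U_x$ for the derivative in the first argument. If $\nu$ has total mass zero, (2) gives

$$U(\nu,\nu)=-\tfrac12\,\nu(p)^2. \tag{3}$$

### 2.2. Nash equilibrium

The first two propositions adapt known arguments. Analyticity and Cauchy matrices are used for contests by Ewerhart (2015, 2024), and (3) says that the game is stable in the sense of Hofbauer and Sandholm (2009).

**Proposition 2.1.** *(a) Every mixed strategy has finitely many pure best responses.*

*(b) Let $\nu$ be a signed measure of mass zero on a finite set $S\subset[0,1)$. If $U(x,\nu)=0$ for all $x\in S$, then $\nu=0$.*

*Proof.* For any mixed strategy $F$, the function $U(\cdot,F)$ is real analytic on $\mathbb R$ and not constant. This gives (a).

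For (b), the function $U(x,\nu)/p=-\sum_{y\in S}\nu\{y\}\,qY/(X+Y)$ is rational in $X$. Its numerator has degree less than $|S|$ and has $|S|$ zeros. So the function vanishes, and so do its residues. ∎

**Proposition 2.2.** *There is exactly one symmetric Nash equilibrium.*

*Proof.* Existence follows from the fixed point theorem of Glicksberg (1952), applied to the best response correspondence.

Let $F,F'$ be symmetric equilibrium strategies and $\nu=F-F'$. Then $U(\nu,F)\ge0\ge U(\nu,F')$. By (3), both terms vanish and $\nu(p)=0$. So each strategy is a best response to the other. By (2), both equilibria have the value $Ka-a^2/2$, where $a=F(p)=F'(p)$. Hence $U(\cdot,\nu)$ vanishes on the union of the supports, and Proposition 2.1 gives $\nu=0$. ∎

Asymmetric equilibria are the real difficulty. The term $-pq$ in (2) rewards the players for taking different levels of risk, as in the Hawk–Dove game. In fact, when the symmetric equilibrium has two atoms, (3) shows that the game restricted to them has two asymmetric pure equilibria. The full game has none.

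**Theorem 2.3.** *For every $P\ge0$ and $\tau>0$, the game of Section 2.1 has exactly one Nash equilibrium. It is symmetric and has finite support.*

*Proof.* See Appendix A. ∎

We fix $P$, and denote the equilibrium strategy by $F_\tau$ and its number of atoms by $N(\tau)$. Since limits of equilibria are equilibria, $F_\tau$ is weakly continuous in $\tau$.

## 3. From pure to mixed equilibria

### 3.1. The critical friction

For $t>0$, define

$$\Theta(t)=\frac{\tanh t}{t}+\frac{\tanh^2t}{t-\tanh t}.$$

This function decreases strictly from $\infty$ to $0$. Indeed, the first term is decreasing. With $s=\tanh t$, the derivative of the second has the sign of $2s(1-s^2)(t-s)-s^4$, which is negative because $t-s\le s^3/(3(1-s^2))$.

Let $t_P$ solve $\Theta(t_P)=2K$, and set

$$a_P=\frac{\tanh t_P}{t_P},\qquad \tau^*(P)=\frac{a_P^2}{4K-2a_P}.$$

For example, $\tau^*(0)\approx0.132$ and $\tau^*(1)\approx0.107$.

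**Proposition 3.1.** *The Nash equilibrium is pure if and only if $\tau\ge\tau^*(P)$. Its risk level is $x^*=0$ if $\tau\ge1/(4K-2)$. For $\tau^*(P)\le\tau<1/(4K-2)$ it is $x^*=1-a$, where $a\in(0,1)$ solves $\tau=a^2/(4K-2a)$.*

*Proof.* We have $U_x(y,y)=q^2/(4\tau)-K+q/2$. The function $U(x,0)=p\,(P+\sigma(x/\tau))$ has a negative second derivative on $[0,1]$. So $(0,0)$ is an equilibrium exactly when $\tau\ge1/(4K-2)$.

For smaller $\tau$, the first-order condition leaves only the stated candidate $x^*$, and $a$ increases with $\tau$. Put

$$m=\frac{2K-a}{a}=\frac a{2\tau}>1,\qquad \xi=\frac{x-x^*}{a},\qquad \eta=\frac{y-x^*}{a}.$$

The new variables range over $[-w_0,1]$, with $w_0=(1-a)/a$. In these variables, $U=\frac{a^2}2V$, where

$$V(\xi,\eta)=(1-\xi)\bigl(m+\eta+(1-\eta)\tanh m(\xi-\eta)\bigr). \tag{4}$$

The loss from deviating to $\xi$ is

$$G(\xi):=V(0,0)-V(\xi,0)=m\xi-(1-\xi)\tanh m\xi .$$

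For $\xi\ge0$ we have $G(\xi)\ge m\xi^2$. For $w>0$, with $t=mw$ and $s=\tanh t$,

$$G(-w)=(1+w)s-mw=ws\left(1-m\left(\coth t-\tfrac1t\right)\right). \tag{5}$$

The function $\coth t-1/t$ has a positive derivative. So $x^*$ is an equilibrium if and only if $G(-w_0)\ge0$, that is, $\tanh(mw_0)\ge a\,mw_0$.

Let $t(a)>0$ solve $\tanh t=at$. The condition reads $(2K-a)(1-a)/a^2\le t(a)$, which rearranges to $2K\le\Theta(t(a))$. Since $t(a)$ is decreasing, this means $a\ge a_P$. ∎

### 3.2. The number of risk levels

As frictions decrease, the number of atoms cannot skip a value.

**Proposition 3.2.** *The function $N$ is locally bounded and satisfies $N(\tau)\ge1/(36K\tau)$. For every integer $n\ge1$, there is an open interval of frictions on which $N=n$.*

*Proof.* Write $F=F_\tau$, $N=N(\tau)$, $a=F(p)$ and $v=U(F,F)=Ka-a^2/2$.

*Lower bound.* We have $v\ge Ka/2$ and $v\ge U(0,F)>K-a\ge K(1-a)$. Hence $v\ge K/3$, and every atom $x$ has $p\ge1/3$. At such an atom,

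$$0\ge U_x(x,F)\ge-K+\frac{p^2F\{x\}}{4\tau}.$$

So each atom has mass at most $36K\tau$.

*Counting zeros.* By (1), $U(x,F)=p\,\Pi(X)/Q(X)$, where $\Pi$ and $Q$ are polynomials of degree $N$ that are positive for $X>0$. The function $v-U(x,F)$ thus has the same real zeros as $vQ/\Pi-1+x$. The derivative of the latter in $x$ is

$$\frac{\tau\Pi^2+vX(Q'\Pi-Q\Pi')}{\tau\Pi^2},$$

whose numerator has degree exactly $2N$. By Rolle's theorem, $v-U(\cdot,F)$ has at most $2N+1$ real zeros, counted with multiplicity.

For $\tau'$ near $\tau$, Hurwitz's theorem shows that the corresponding function has at most $2N+1$ zeros in $[0,1]$. It has at least $2N(\tau')-1$, since every atom is a zero and every interior atom is a multiple zero. Weak continuity also gives $N(\tau')\ge N$. Therefore

$$N(\tau)\le N(\tau')\le N(\tau)+1\qquad\text{for all }\tau'\text{ near }\tau. \tag{6}$$

*Conclusion.* The case $n=1$ is Proposition 3.1. For $n\ge2$, the set $\{N\ge n\}$ is open, nonempty and bounded. At its supremum $N\le n-1$, so $N\le n$ nearby by (6). This neighborhood meets $\{N\ge n\}$ in a nonempty open set, on which $N=n$. ∎

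## 4. Correlated equilibria

Following Aumann (1974), we let a mediator draw a pair of risk levels and privately recommend one to each player.

**Definition.** A probability measure on $[0,1]^2$ is a *correlated equilibrium* if, for each player, almost every recommended action is a best response to the conditional distribution of the opponent's action.

All results in this section concern the game of Section 2.1.

### 4.1. A sharp transition

**Theorem 4.1.** *For every $P\ge0$ and $\tau\ge\tau^*(P)$, the Nash equilibrium is the only correlated equilibrium.*

*Proof.* See Appendix B. ∎

This includes the critical friction itself, where taking no risk is a second best response. The range cannot be extended.

**Theorem 4.2.** *For every $P\ge0$ there is $\tau'<\tau^*(P)$ with the following property. For every $\tau\in(\tau',\tau^*(P))$, some symmetric correlated equilibrium with two risk levels gives each player a strictly lower average risk and a strictly higher utility than the Nash equilibrium.*

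*Proof.* See Appendix C. ∎

The mediator tells each firm either to take no risk or to take risk $y$. A firm told to take risk is more likely to face a safe rival than under Nash play, and this lowers its preferred $y$. A firm told to be safe is more likely to face a risky rival, and prefers to wait for that rival to fail.

**Remark.** Theorem 4.2 is not an effect of the continuous action space. The proof gives a family of correlated equilibria in which $y$ ranges over an interval and the gain is bounded below. Every sufficiently fine grid that contains $0$ and is common to both players supports one of them. The Nash equilibria of the grid games converge to the equilibrium of Theorem 2.3. So on these grids too, the most profitable correlated equilibrium is not a Nash equilibrium.

### 4.2. Arbitrarily small frictions

**Theorem 4.3.** *Let $P\ge0$. If $N(\tau)$ is even, there is a symmetric correlated equilibrium in which the two risk levels have strictly negative covariance. Consequently, for every $\tau_0>0$, the correlated equilibrium fails to be unique on some open subinterval of $(0,\tau_0)$.*

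*Proof.* The first statement is proved in Appendix D. For the second, $N$ is bounded on $[\tau_0,\infty)$ by Propositions 3.1 and 3.2. Apply Proposition 3.2 to an even $n$ larger than this bound. ∎

### 4.3. Related works on noisy contests

Without penalties or frictions, the CfR game is a game of boldness (Henig and O'Neill, 1992), or silent duel. Presman and Sonin (2006) prove uniqueness of the Nash equilibrium for duels of this type.

The closest results with noise concern contests with additively separable costs. Ewerhart and Sun (2018) and Ewerhart (2021) prove uniqueness in the two-player logit contest of Hirshleifer (1989), and Ewerhart and Sun (2024) study its $n$-player version. Ewerhart (2024) proves uniqueness in the two-player Tullock contest. These two-player contests are strategically zero-sum (Moulin and Vial, 1978), so their equilibria are interchangeable. In such a game, Proposition 2.2 would already imply Theorem 2.3. In the CfR game the reward disappears when both firms fail, and that argument is not available.

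For correlated equilibria, Pavlov (2023) shows that correlation does not change payoffs in two-bidder all-pay auctions without a reserve price, while it can with a reserve price or more bidders. Sandomirskiy and Wincelberg (2026) show, for broad classes of two-player contests, that a strict pure Nash equilibrium is the only coarse correlated equilibrium. Appendix B starts from the standard test of deviating to the pure equilibrium. To reach the critical friction, it adds first-order conditions that are specific to correlated equilibria.

Parity has long been known to matter in symmetric zero-sum games, because antisymmetric matrices of odd order are singular (Kaplansky, 1945). Appendix D uses this fact to construct correlated equilibria in a game that is not zero-sum.

## 5. Economic policy implications

### 5.1. Penalties and frictions

Theorem 2.3 makes the equilibrium average risk $\bar r(P,\tau)$ well defined. By (2), the total utility of the two firms is

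$$1-\bar r^{\,2}-2P\bar r. \tag{7}$$

For fixed $P$, firms therefore gain exactly when risk falls. Two effects seen in the simulations of Abraham (2023) hold for all parameters.

**Proposition 5.1.** *For every $\tau>0$, the average risk $\bar r(P,\tau)$ is nonincreasing in $P$. It is strictly below $\sqrt{K^2+1}-K$, the frictionless value found by Abraham (2023).*

*Proof.* Let $F,F'$ be the equilibria for $K,K'$, with $a=F(p)$ and $a'=F'(p)$. Adding the two best response inequalities and using (3) gives $(K-K')(a-a')\ge(a-a')^2/2$. This proves the first claim.

For the second, $Ka-a^2/2\ge U(0,F)>K-a$ gives $a>K+1-\sqrt{K^2+1}$. ∎

The simulations also indicated that frictions lower risk and raise utility. As a statement about marginal changes, this can fail.

**Proposition 5.2.** *Let $0\le P\le1/4$. On an interval immediately below $\tau^*(P)$, the average risk is strictly increasing in $\tau$ and the equilibrium utility is strictly decreasing in $\tau$.*

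*Proof.* See Appendix C. ∎

In this range, a transparency rule that lowers $\tau$ makes firms safer and more profitable, because it moves probability to the riskless action.

### 5.2. Correlation between risks

Abraham (2023) also couples the failures through a Gaussian copula $C$ with correlation $\rho$. The utility becomes

$$u_\rho(x,y)=u(x,y)-\bigl(C(x,y)-xy\bigr)\,\sigma\!\left(\frac{y-x}\tau\right).$$

Any positive correlation can split two identical firms into a safe one and a risky one.

**Proposition 5.3.** *Let $P\ge0$ and $0<\rho\le1$. For all $\tau$ in an interval immediately below $1/(4K-2)$, there is $y>0$ such that $(0,y)$ and $(y,0)$ are both strict Nash equilibria.*

*Proof.* Since $u_\rho(\cdot,0)=u(\cdot,0)$, the best response $y$ to $0$ is unique and positive, and it tends to $0$ as $\tau\uparrow1/(4K-2)$. We show that $0$ is the only best response to $y$.

The function $u(\cdot,0)$ is uniformly concave with its maximum at $y$, and the second derivatives of $u$ are bounded. So there are constants $c_1\ge c_2>0$, uniform for these $\tau$, with

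$$u(x,y)-u(0,y)\le x(c_1y-c_2x).$$

Let $c=c_1/c_2$. Since $C\ge xy$, every $x>cy$ is strictly worse than $0$.

For $\rho>0$, the conditional probability $C(x,y)/x$ is nonincreasing in $x$. For $0<x\le cy$, this gives

$$\frac{C(x,y)}{xy}\ge \frac{C(y,y)}{cy^2}.$$

If the right side tends to infinity, then $(C-xy)\,\sigma((y-x)/\tau)>c_1xy$ for small $y$, and these $x$ are also strictly worse than $0$.

It remains to check that $C(y,y)/y^2\to\infty$. This is clear for $\rho=1$. For $\rho<1$, let $Q_y$ be the failure probability given the common Gaussian factor. Then $Q_y/y$ has mean $1$ and tends to $0$ almost surely. Its second moment, which is $C(y,y)/y^2$, must therefore diverge. ∎

## 6. Conclusion

With two identical firms and independent failures, the CfR game makes a single Nash prediction at every level of friction. This prediction is robust to correlation as long as it is pure. Just after firms begin to randomize, a mediator can make both of them safer and better off. Additional correlated equilibria keep appearing as frictions vanish, so an algorithm that finds a correlated equilibrium need not have found the Nash equilibrium.

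Several questions remain open. We do not know when the correlated equilibrium is unique if $N(\tau)$ is odd and at least $3$. We have not shown that the equilibria of Theorem 4.3 pay more than the Nash equilibrium. Our uniqueness proof does not cover unequal penalties, negative correlation, or more than two firms.

## Appendix A. Proof of Theorem 2.3

Let $(F_1,F_2)$ be a Nash equilibrium. By Proposition 2.1, both strategies have finite support in $[0,1)$. By Proposition 2.2, it is enough to show $F_1=F_2$. Let

$$v_1=U(F_1,F_2),\quad v_2=U(F_2,F_1),\quad a=F_1(p),\quad b=F_2(q).$$

By (1), $0<v_1<Ka$ and $0<v_2<Kb$.

We use the coordinate $T=e^{x/\tau}$, and a prime denotes $T\,d/dT$. The function $h(T)=1/(1-\tau\log T)$ equals $1/p$ and satisfies $h'=\tau h^2$.

Consider the measure $\alpha=pF_1/v_2$, with masses $\alpha_X$ at the atoms $X$ of Player 1. Consider also $\beta=qF_2/v_1$, with masses $\beta_Y$ at the atoms $Y$ of Player 2. With $k_W(T)=T/(T+W)$, define

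$$g_1=Z_1+\sum_Y\beta_Yk_Y,\qquad g_2=Z_2+\sum_X\alpha_Xk_X,\qquad Z_1=\frac{K-b}{v_1},\quad Z_2=\frac{K-a}{v_2}.$$

By (1), $U(x,F_2)=v_1g_1/h$ and $U(x,F_1)=v_2g_2/h$. On $(0,\infty)$, each $g_i$ increases from $Z_i\ge0$ to $A_i:=K/v_i>1$. The equilibrium conditions say that

$$e_i:=h-g_i\ge0\ \text{ on }[1,e^{1/\tau}),\qquad e_1(X)=0,\qquad e_2(Y)=0.$$

Set $\nu=\beta-\alpha$, $\Delta_0=Z_1-Z_2$, $\Delta_\infty=A_1-A_2$, and

$$\varphi=g_1-g_2=e_2-e_1=\Delta_0+\sum_W\nu_Wk_W,$$

where $W$ runs over the atoms of both players. Then

$$\varphi(X)\ge0,\qquad\varphi(Y)\le0,\qquad\nu_W\varphi(W)\le0. \tag{A.1}$$

We will show that $F_1\ne F_2$ leads to contradictory bounds on $\nu(h^2)$.

**Proposition A.1.** *We have $|\varphi|\le|\Delta_0|$ on the half-plane $\operatorname{Re}T\ge0$.*

*Proof.* We claim that

$$\varphi(T)\varphi(-T)=\Delta_0^2+2\sum_W\nu_W\varphi(W)\frac{T^2}{T^2-W^2}. \tag{A.2}$$

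Both sides are even rational functions, bounded at infinity, with at most simple poles at the points $\pm W$. Both have residue $W\nu_W\varphi(W)$ at $W$, and they agree at $0$. This proves (A.2).

On the imaginary axis, the left side is $|\varphi|^2$, and the right side is at most $\Delta_0^2$ by (A.1). The poles of $\varphi$ are negative, so the maximum principle applies. ∎

If $\Delta_0=0$, then $\varphi=0$. This gives $\alpha=\beta$ and $v_1=v_2$, hence $F_1=F_2$. Otherwise we may exchange the players, and **we assume from now on that $\Delta_0>0$.** Let $W_*$ be the smallest atom of either player.

**Proposition A.2.** *The function $\varphi$ is positive on $(-W_*,W_*)$, the point $W_*$ is an atom of Player 1, and $\nu(h^2)\le0$.*

*Proof.* For real $T$ with $|T|<W_*$, (A.1) and (A.2) give $\varphi(T)\varphi(-T)\ge\Delta_0^2$. As $\varphi(0)>0$, the function $\varphi$ is positive there. Letting $T\downarrow-W_*$ shows that $\nu_{W_*}\le0$. So $\alpha\{W_*\}\ge\beta\{W_*\}$, and $W_*$ is an atom of Player 1.

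Next,

$$\alpha(g_1')=\sum_{X,Y}\alpha_X\beta_Y\frac{XY}{(X+Y)^2}=\beta(g_2').$$

The first-order conditions give $e_1'(X)=0$ and $e_2'(Y)=0$ at all atoms greater than $1$. Since $h'=\tau h^2$, we obtain

$$\tau\,\nu(h^2)=\beta\{1\}\,e_2'(1)-\alpha\{1\}\,e_1'(1).$$

We have $\alpha\{1\}e_1'(1)\ge0$, so the claim holds if $\beta\{1\}=0$.

If $\beta\{1\}>0$, then $W_*=1$ and $\alpha\{1\}\ge\beta\{1\}$. Both $e_1$ and $e_2$ vanish at $1$, so $\varphi(1)=0$. As $\varphi$ is positive just to the left of $1$, we have $\varphi'(1)\le0$. Hence $0\le e_2'(1)\le e_1'(1)$, and the claim follows. ∎

**Proposition A.3.** *Let $\varepsilon=\alpha(\varphi)\ge0$. Then*

$$\Delta_\infty\,(A_2-1/K)=Z_2\Delta_0+2\varepsilon. \tag{A.3}$$

*In particular, $\Delta_\infty\ge(1-a)\Delta_0$.*

*Proof.* The identity $k_X(Y)+k_Y(X)=1$ gives

$$\alpha(g_2)=\tfrac12(A_2^2-Z_2^2),\qquad\alpha(g_1)+\beta(g_2)=A_1A_2-Z_1Z_2.$$

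In equilibrium, $\alpha(g_1)=\alpha(h)=A_2/K$ and $\beta(g_2)=\beta(h)=A_1/K$. Therefore

$$2\varepsilon=2A_2/K-A_2^2+Z_2^2,\qquad A_1A_2-Z_1Z_2=(A_1+A_2)/K.$$

These two equations give (A.3). Since $A_2>1/K$, it follows that $\Delta_\infty\ge\Delta_0Z_2/A_2=\Delta_0(K-a)/K\ge(1-a)\Delta_0$. ∎

For atoms $X$ and $Y$, define

$$D(X,Y)=\frac{X\varphi(X)-Y\varphi(Y)}{X-Y}=\varphi(X)+Y\,\frac{\varphi(X)-\varphi(Y)}{X-Y},$$

with the limiting value when $X=Y$.

**Proposition A.4.** *We have*

$$\sum_{X,Y}\alpha_X\beta_YD(X,Y)\le(A_1-Z_1)\,\varepsilon+\frac{2\Delta_0(1-a)}{v_2}.$$

*Proof.* If $X<Y$, then $D\le\varphi(X)$ by (A.1). Write $d(X,Y)=(X-Y)/(X+Y)$. We claim that

$$D(X,Y)\le\varphi(X)+\Delta_0\,d(X,W_*)\qquad\text{if }X\ge Y. \tag{A.4}$$

Let $z$ be the smallest positive zero of $\varphi$. By Proposition A.2 and (A.1), it exists and lies in $[W_*,Y]$. Write

$$\varphi(T)=\Delta_0\,d(T,z)\,\psi(T).$$

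Since $|d(T,z)|=1$ on the imaginary axis, Proposition A.1 and the maximum principle give $|\psi|\le1$ on the right half-plane. Also $\psi(Y)\le0$. This follows from $\varphi(Y)\le0$ if $z<Y$, and from $\varphi'(z)\le0$ if $z=Y$.

Suppose $X>Y$. The Schwarz–Pick lemma gives

$$|\psi(X)-\psi(Y)|\le|1-\psi(X)\psi(Y)|\,d(X,Y)\le2d(X,Y).$$

Using $0\le d(Y,z)\le d(X,z)\le d(X,W_*)$ and $\psi(Y)\le0$, we get

$$\varphi(X)-\varphi(Y)\le\Delta_0\,d(X,z)\bigl(\psi(X)-\psi(Y)\bigr)\le2\Delta_0\,d(X,W_*)\,d(X,Y).$$

As $2Y/(X+Y)\le1$, (A.4) follows.

Suppose $X=Y$. Then $\varphi(Y)=0$ and $D=\varphi'(Y)$. If $z=Y$, this is nonpositive. If $z<Y$, then $\psi(Y)=0$ and the Schwarz–Pick lemma gives $|\psi'(Y)|\le1/2$. So $D\le\Delta_0d(Y,z)/2$, and (A.4) holds in this case too.

Now fix $X$. Both $X$ and $W_*$ are atoms of Player 1, so

$$h(X)-1\ge h(X)-h(W_*)=g_1(X)-g_1(W_*)=\frac12\sum_Y\beta_Y\bigl(d(X,Y)+d(Y,W_*)\bigr).$$

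Every term of this sum is nonnegative, because $k_Y$ is increasing. For $Y\le X$, the bracket is at least $d(X,W_*)$, because $\tanh$ is subadditive on $[0,\infty)$. Hence

$$\sum_{Y\le X}\beta_Y\,d(X,W_*)\le2\,(h(X)-1).$$

We sum over $X$, using $\alpha(h-1)=(1-a)/v_2$ and $\beta(1)=A_1-Z_1$. ∎

*End of the proof.* A direct computation gives $\nu(1)=\Delta_\infty-\Delta_0$ and $\nu(k_W)=\Delta_\infty-\varphi(W)$. Since

$$k_Xk_Y=\frac{Xk_X-Yk_Y}{X-Y},$$

we also have $\nu(k_Xk_Y)=\Delta_\infty-D(X,Y)$. This extends to $X=Y$ by continuity. Expanding the product $g_1g_2$ yields

$$\nu(g_1g_2)=\Delta_\infty A_1A_2-\Delta_0Z_1Z_2-Z_1\varepsilon-Z_2\,\beta(\varphi)-\sum_{X,Y}\alpha_X\beta_YD(X,Y).$$

At each $Y$ we have $h^2\ge g_1g_2$. At each $X$ we have $h^2-g_1g_2=g_1\varphi\le A_1\varphi$. So $\nu(h^2)\ge\nu(g_1g_2)-A_1\varepsilon$.

We now use $\beta(\varphi)\le0$, then Proposition A.4, and finally (A.3):

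$$\begin{aligned}\nu(h^2)&\ge A_1(\Delta_\infty A_2-2\varepsilon)-\Delta_0Z_1Z_2-\frac{2\Delta_0(1-a)}{v_2}\\&=\frac{\Delta_\infty}{v_1}+\frac{\Delta_0(K-a)\,b}{v_1v_2}-\frac{2\Delta_0(1-a)}{v_2}.\end{aligned}$$

Suppose $a<1$. Then $\Delta_\infty\ge(1-a)\Delta_0>0$, so $v_1<v_2$ and the first term exceeds $\Delta_0(1-a)/v_2$. The second term also exceeds this quantity, because $v_1<v_2<Kb$ and $(K-a)/K\ge1-a$. Thus $\nu(h^2)>0$.

Suppose $a=1$. Then $F_1=\delta_0$, and $F_2\ne\delta_0$ because $\Delta_0\neq0$. Also $v_1\le v_2$, because $\Delta_\infty\ge0$. So $\nu(h^2)=F_2(h)/v_1-1/v_2>0$.

Both cases contradict Proposition A.2. ∎

## Appendix B. Proof of Theorem 4.1

Expectations are taken under a correlated equilibrium. Let $x^*=1-a$ be the pure equilibrium and $v=Ka-a^2/2$. Neither player gains by always playing $x^*$. Adding these two conditions and using (2), we get

$$\mathbb E\Bigl[\bigl(v-U(x,x^*)\bigr)+\bigl(v-U(y,x^*)\bigr)+(p-a)(q-a)\Bigr]\le0. \tag{B.1}$$

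If $x^*=0$, all three terms are nonnegative, and strict concavity of $U(\cdot,0)$ forces $x=y=0$ almost surely.

Suppose $x^*>0$. We use the notation of Proposition 3.1, where now $G\ge0$ on $[-w_0,1]$. With $S=\tanh m(\xi-\eta)$, define

$$H(\xi,\eta):=-\partial_\xi V=m+\eta+(1-\eta)S-m(1-\xi)(1-\eta)(1-S^2).$$

Almost every recommendation $\xi\ge0$ is an interior best response, so $\mathbb E[H(\xi,\eta)\mid\xi]=0$ on $\{\xi\ge0\}$. The same holds for Player 2.

Let $\gamma=0$ if $m^4<12$ and $\gamma=2$ otherwise. Write $\xi_+=\max(\xi,0)$ and set

$$\Psi=G(\xi)+G(\eta)+2\xi\eta+\gamma\bigl(\xi_+H(\xi,\eta)+\eta_+H(\eta,\xi)\bigr).$$

By (B.1), $\mathbb E\Psi\le0$. We show that $\Psi\ge0$ everywhere.

If $\xi,\eta<0$, then $\Psi>0$. If $\xi,\eta\ge0$, then $(1-\eta)S\ge-m\eta$ gives $H\ge0$, so $\Psi\ge m(\xi^2+\eta^2)$.

By symmetry, it remains to treat $\xi\ge0>\eta=-w$. Let $t=mw$ and $s=\tanh t\le S$. We can write

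$$H=-w+\bigl((1+w)S-mw\bigr)+m(1+w)\bigl(\xi+(1-\xi)S^2\bigr).$$

By (5), $(1+w)s\ge mw$. Therefore

$$H\ge-w+m\xi\qquad\text{and}\qquad H\ge-w+m^2sw. \tag{B.2}$$

From $t-s\le t^3/3$, we also have

$$\frac{G(-w)}{mw^2}=\frac st-\frac{m(t-s)}{t^2}\ge1-\frac{t^2+mt}3. \tag{B.3}$$

*Case 1: $m^4<12$.* Since $a(m+1)=2K\ge2$, we have $w\le(m-1)/2$. The right side of (B.3) is then at least $1-m^2(m^2-1)/12$, which exceeds $1/m^2$. Hence

$$\Psi>m\xi^2-2\xi w+w^2/m\ge0.$$

*Case 2: $m^4\ge12$ and $m^2s<2$.* Here $s<1/\sqrt3$. The function $\operatorname{artanh}$ is convex on $[0,1)$ and $\operatorname{artanh}(1/\sqrt3)<2/3$. So $t<2s/\sqrt3<4/(\sqrt3m^2)$, which gives $t<2/3$ and $mt<5/4$.

The right side of (B.3) therefore exceeds $47/108$, which exceeds $4/(3m^2)$. The first bound in (B.2) now gives

$$\Psi>3m\xi^2-4\xi w+\frac{4w^2}{3m}\ge0.$$

*Case 3: $m^4\ge12$ and $m^2s\ge2$.* The second bound in (B.2) gives $H\ge w$, so $\Psi\ge m\xi^2$.

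We conclude that $\Psi=0$ almost surely. Apart from $(0,0)$, this leaves only pairs $(0,-w)$ and $(-w,0)$ from Case 3, for which $H(0,-w)>0$. Since $H(0,0)=0$, the first-order condition at the recommendation $x^*$ shows that these pairs have probability zero. ∎

## Appendix C. Proofs of Theorem 4.2 and Proposition 5.2

### The equilibrium just below the critical friction

In this appendix, $a$, $m$ and $x^*$ take their values at $\tau^*=\tau^*(P)$. Then $mw_0=t_P$, and $s:=\tanh t_P=mx^*$.

By the proof of Proposition 3.1, the only maximizers of $U(\cdot,x^*)$ are $0$ and $x^*$. Equation (5) gives $U_x(0,x^*)<0$, and $G''(0)=2m$ gives $U_{xx}(x^*,x^*)<0$. Hence there is an interval $I$ around $x^*$ with the following property.

(∗) For all $(F,\tau)$ near $(\delta_{x^*},\tau^*)$, the function $U(\cdot,F)$ is uniformly strictly concave on $I$, and each of its maximizers is either $0$ or an interior point of $I$.

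Let $M(y,\omega)=\omega\delta_0+(1-\omega)\delta_y$. Define

$$\begin{aligned}R(y,\omega,\tau)&=U_x(y,M)=\omega\,U_x(y,0)+(1-\omega)\left(\frac{q^2}{4\tau}-K+\frac q2\right),\\ \Gamma(y,\omega,\tau)&=U(y,M)-U(0,M)=U(y,y)-U(0,y)+\frac{\omega y^2}2.\end{aligned}$$

The last equality uses (2).

For $\tau$ slightly below $\tau^*$, the equilibrium is close to $\delta_{x^*}$ and is not pure. By (∗), it equals $M(y_0,\omega_0)$ with $\omega_0>0$ and $R=\Gamma=0$. Moreover $(y_0,\omega_0)\to(x^*,0)$ as $\tau\uparrow\tau^*$.

Set

$$J:=-U_x(x^*,0)=\tfrac a2H(0,-w_0)=\tfrac12(ms^2-x^*).$$

Since $G(-w_0)=0$, the point $(0,-w_0)$ falls under Case 3 of Appendix B. Hence $J>0$. At $(x^*,0,\tau^*)$, differentiation gives

$$\begin{aligned}dR&=-(m+\tfrac12)\,dy-J\,d\omega-\tfrac12ma\,d\log\tau,\\ d\Gamma&=-(x^*+J)\,dy+\tfrac12(x^*)^2\,d\omega-\tfrac12s(1-s^2)\,d\log\tau.\end{aligned} \tag{C.1}$$

### Proof of Theorem 4.2

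Near this point, the equation $R=0$ defines a smooth function $y(\omega,\tau)$ with $\partial_\omega y<0$. By (C.1), we can choose $\Lambda>0$ such that, in a neighborhood,

$$0<\partial_y\Gamma\;\partial_\omega y<\Lambda\,\partial_\omega\Gamma .$$

Fix $\tau<\tau^*$ close enough that the equilibrium lies in this neighborhood and $(\Lambda+1)\omega_0<1$. For small $\varepsilon>0$, put

$$\omega_+=\omega_0+\varepsilon,\qquad\omega_-=\omega_0-\Lambda\varepsilon>0,\qquad y=y(\omega_+,\tau)<y_0.$$

There is $c>0$, independent of $\varepsilon$, with $\Gamma(y,\omega_+,\tau)\ge c\varepsilon$ and $\Gamma(y,\omega_-,\tau)\le-c\varepsilon$.

Against $M(y,\omega_+)$, the action $y$ is a critical point in $I$ and is better than $0$. By (∗), it is the best response.

Against $M(y,\omega_-)$, the derivative of the payoff at $y$ is $O(\varepsilon)$. By (∗), the maximum over $I$ exceeds the value at $y$ by only $O(\varepsilon^2)$. So $0$ is the best response when $\varepsilon$ is small.

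Consider the distribution with the following weights, divided by their sum $1+\omega_+-\omega_-$.

| | $0$ | $y$ |
|---|---|---|
| $0$ | $\omega_+\omega_-$ | $\omega_+(1-\omega_-)$ |
| $y$ | $\omega_+(1-\omega_-)$ | $(1-\omega_+)(1-\omega_-)$ |

A player told $0$ faces $M(y,\omega_-)$, and a player told $y$ faces $M(y,\omega_+)$. So this is a correlated equilibrium. Each player is told $0$ with probability

$$\pi=\frac{\omega_0+\varepsilon}{1+(\Lambda+1)\varepsilon}>\omega_0.$$

The average risk $(1-\pi)y$ is thus smaller than $(1-\omega_0)y_0$. By (2), the utility of each player is

$$\tfrac12-P(1-\pi)y-\tfrac12(1-\pi)(1-\omega_+)y^2.$$

The Nash utility is the same expression with $(\omega_0,\omega_0,y_0)$ in place of $(\pi,\omega_+,y)$, and it is strictly smaller. ∎

### Proof of Proposition 5.2

Let $k=(1-s^2)/a=2t_P/\sinh 2t_P$. We set $dR=d\Gamma=0$ in (C.1) and eliminate $d\log\tau$, using $s=mx^*$. This gives

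$$E\,dy=x^*\left(\tfrac12x^*+kJ\right)d\omega,\qquad E:=x^*+J-k\left(s+\tfrac12x^*\right).$$

Substituting the value of $J$,

$$E-\left(\tfrac12x^*+kJ\right)=\frac{ms^2}2\left(1-k\left(1+\frac{2x^*}{s^2}\right)\right). \tag{C.2}$$

We have $\Theta(1.2)>2.5$ and $\Theta(1.5)<2$. So $1.2<t_P<1.5$ when $P\le1/4$. It follows that $k<0.44$, $x^*<0.4$ and $s^2>0.69$. Hence $k(1+2x^*/s^2)<0.96$, and (C.2) is positive.

In particular $E>0$, so the equations $R=\Gamma=0$ locally define $y$ and $\tau$ as smooth functions of $\omega$. At $\omega=0$ we have $0<dy/d\omega<x^*$. The first line of (C.1) then gives $d\tau/d\omega<0$.

The average risk $\bar r=(1-\omega)y$ has derivative $dy/d\omega-x^*<0$ at $\omega=0$. So $\bar r$ is strictly increasing in $\tau$ just below $\tau^*$. The statement on utility follows from (7). ∎

## Appendix D. Proof of Theorem 4.3

Let $F=F_\tau$ have a support $S$ of even size, and let $a=F(p)$. Let $\mathcal E$ be the space of signed measures of mass zero on $S$. Its dimension is odd. The set

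$$\mathcal Q=\{\nu\in\mathcal E:\ |\nu|\le F\}$$

is a compact convex neighborhood of $0$ in $\mathcal E$.

Let $B(x,y)=\frac12(U(x,y)-U(y,x))$. By (2), any two measures of mass zero satisfy

$$U(\nu',\nu)=B(\nu',\nu)-\tfrac12\nu'(p)\,\nu(p). \tag{D.1}$$

An antisymmetric form in odd dimension is degenerate. So the kernel $\mathcal K$ of $B$ on $\mathcal E$ is not $\{0\}$.

**Proposition D.1.** *Every nonzero $\kappa\in\mathcal K$ has $\kappa(p)\ne0$.*

*Proof.* Suppose $\kappa\in\mathcal K$ and $\kappa(p)=0$. By (D.1), $U(\cdot,\kappa)$ is constant on $S$. By (2), this constant is

$$U(F,\kappa)=(K-a)\kappa(p)-U(\kappa,F).$$

It is zero, because $U(\cdot,F)$ is constant on $S$. Proposition 2.1(b) gives $\kappa=0$. ∎

For $\lambda>0$, call $\nu\in\mathcal Q$ *$\lambda$-stable* if it maximizes over $\mathcal Q$ the linear function

$$\nu'\mapsto\tfrac12\lambda\,\nu'(p)-B(\nu',\nu).$$

**Proposition D.2.** *There is $\lambda>0$ such that every $\lambda$-stable $\nu$ has $\nu(p)>\lambda$.*

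*Proof.* Otherwise there are $\lambda_j\downarrow0$ and $\lambda_j$-stable measures $\nu_j$ with $\nu_j(p)\le\lambda_j$. Comparing with $\nu'=0$ shows that $\nu_j(p)\ge0$.

The linear function maximized by $\nu_j$ is not identically zero, since it equals $\lambda_j\kappa(p)/2$ at $\kappa\in\mathcal K$. So $\nu_j$ lies on the boundary of $\mathcal Q$. A limit point $\nu$ is therefore nonzero, and it has $\nu(p)=0$.

This limit maximizes $-B(\cdot,\nu)$ over $\mathcal Q$. The maximum is $-B(\nu,\nu)=0$, which is also attained at the interior point $0$. Hence $\nu\in\mathcal K$, contradicting Proposition D.1. ∎

*End of the proof.* Fix such a $\lambda$, and let $\theta\in(0,1)$. The mediator sends signals $i,j\in\{+1,-1\}$ with probability $(1-\theta ij)/4$. A player who receives the signal $\pm1$ uses a mixed strategy $F^\pm$ on $[0,1]$. Write

$$\bar F=\tfrac12(F^++F^-),\qquad\nu=\tfrac12(F^+-F^-).$$

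After the signal $\pm1$, the opponent's action has distribution $\bar F\mp\theta\nu$.

To avoid the trivial solution $F^+=F^-=F$, we add a temporary bonus to the payoffs:

$$L^\pm(x)=U(x,\bar F\mp\theta\nu)\pm\tfrac12\theta\,\bigl(\lambda-\nu(p)\bigr)_+\,p.$$

These functions are jointly continuous in $x$ and $(F^+,F^-)$. By Glicksberg's fixed point theorem, there is a pair $(F^+_\theta,F^-_\theta)$ in which each $F^\pm_\theta$ is supported on the maximizers of $L^\pm$. Let $\bar F_\theta$ and $\nu_\theta$ be the associated measures.

Let $\nu'$ have mass zero and satisfy $|\nu'|\le\bar F_\theta$. Replacing $F_\theta^\pm$ by $\bar F_\theta\pm\nu'$ cannot raise the sum of the two payoffs. By (D.1), it follows that $\nu_\theta$ maximizes

$$\nu'\mapsto\tfrac12\max\{\lambda,\nu_\theta(p)\}\,\nu'(p)-B(\nu',\nu_\theta) \tag{D.2}$$

among all such $\nu'$.

We claim that $\nu_\theta(p)>\lambda$ for all small $\theta$. Suppose instead that $\nu_\theta(p)\le\lambda$ along a sequence $\theta\to0$, and pass to weak limits of $F_\theta^\pm$. Both limits are best responses to their average. This average is thus a symmetric equilibrium, and it equals $F$. In particular, the limit $\nu$ of $\nu_\theta$ belongs to $\mathcal Q$.

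Any $\nu'\in\mathcal Q$ can be written as $fF$, with $f$ continuous and $|f|\le1$. Let $c_\theta=\bar F_\theta(f)$, which tends to $0$. The measures

$$\frac{f-c_\theta}{1+|c_\theta|}\,\bar F_\theta$$

are admissible in (D.2) and converge to $\nu'$. So $\nu$ is $\lambda$-stable and has $\nu(p)\le\lambda$. This contradicts Proposition D.2 and proves the claim.

For small $\theta$ the bonus therefore vanishes, and $F_\theta^\pm$ is a true best response after the signal $\pm1$. The resulting distribution of actions,

$$\bar F_\theta\otimes\bar F_\theta-\theta\,\nu_\theta\otimes\nu_\theta,$$

is a symmetric correlated equilibrium. Under it, the covariance of the two risk levels is $-\theta\,\nu_\theta(p)^2<0$. ∎
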